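\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\caught}{\mathsf{caught}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\Loop}{\mathsf{Loop}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\PoS}{\mathsf{PoS}}

\begin{document}

\title{Approximate Subgame-Perfect Equilibria in\\ Quantitative Concurrent Games Are Undecidable}
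\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantitative concurrent game, agents move simultaneously on a finite graph, and each minimizes the non-negative cost that it accumulates on the way to its own target. Pure equilibria of these games are well understood. Exact randomized equilibria are undecidable in closely related models, and the natural remedy is to allow a tolerance $\eps$. We show that this remedy fails when the tolerance is additive and is required at every history that can occur, as it is in a subgame-perfect $\eps$-equilibrium. For every fixed $\eps>0$, no algorithm distinguishes deterministic five-player games that have an \emph{exact} finite-memory subgame-perfect equilibrium from those that have no such $\eps$-equilibrium at all. With chance moves, the same holds for two players and equilibria of finite cost. Moreover, a five-player game can have an exact equilibrium but no finite-memory approximate one, and a finite price of stability admits no computable bound. The main ingredient is a game of constant size whose approximate equilibria correct their own errors. Equilibria whose tolerance is measured only at the start of the game are not covered.
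\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller for a system of self-interested agents is useful only if no agent wants to disobey it. When the agents spend resources, such as fuel or battery charge, in order to reach their destinations, this requirement is captured by equilibria in the \emph{quantitative concurrent games} of Almagor, Alur and Bansal~\cite{AAB18}; see also~\cite{KLST12}. For pure strategies the picture is favorable. With a fixed number of players and unary costs, the existence of a Nash equilibrium is decidable in polynomial time. Finite memory suffices, and a finite price of stability is at most exponential~\cite{AAB18}.

Pure strategies, however, are a poor fit for simultaneous moves. The very first example in~\cite{AAB18} has no pure equilibrium, although tossing coins gives it one. Allowing randomization is known to be costly: exact equilibria are undecidable in games with terminal rewards~\cite{UW11a,UW11b,BMS14}. These proofs store a counter value $n$ in a quantity that is exponentially small in $n$. They therefore say nothing about agents who ignore gains below a fixed tolerance $\eps$, and they leave open the prospect of synthesizing approximate equilibria. That prospect has been realized for \emph{stopping} games, which end almost surely whatever the players do~\cite{BHT26}. The model checker PRISM-games likewise treats subgame-perfect $\eps$-equilibria for accumulated costs under a stopping assumption~\cite{KNPS21}. The assumption excludes any arena in which the agents can walk in a circle forever.

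This paper shows that without the assumption, approximate subgame-perfect equilibria are undecidable too. Following Lehrer and Sorin~\cite{LS98}, call a profile \emph{$\eps$-consistent} if no player can gain more than $\eps$ after any history that occurs with positive probability. Every subgame-perfect $\eps$-equilibrium has this property. We prove that for every fixed $\eps>0$, no algorithm separates deterministic five-player games with an exact finite-memory subgame-perfect equilibrium from those with no $\eps$-consistent profile (Theorem~\ref{thm:main}). The transition costs are bounded by a constant, so these games belong to the fragment that is polynomial for pure strategies. With chance moves, two players suffice if we ask for equilibria of finite cost (Theorem~\ref{thm:chance}). We also show that finite-memory $\eps$-consistent profiles may fail to exist although an exact equilibrium does (Theorem~\ref{thm:memory}), and that finite prices of stability outgrow every computable function (Theorem~\ref{thm:pos}). Our games use zero costs and distinct target sets, both of which are part of the model of~\cite{AAB18}.

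The starting point is that expected remaining costs are unbounded, so a counter can be stored in an exponentially \emph{large} number. The difficulty is that in a deterministic game the players choose all the probabilities. A tolerance lets them bias each coin by a constant, and a constant bias changes a large expected cost by a large amount. We overcome this with a \emph{ruler}: a game of constant size in which every approximate equilibrium of finite cost has, up to a tiny additive error, the cost vector $100^n w$ for some $n$ and a fixed vector $w$. Each level of the ruler uses the level below it to force one coin to be almost exactly fair, and it cancels the bias of the other coin algebraically.

\section{Quantitative concurrent games with randomization}
\label{sec:model}

\paragraph{Model description}
A \emph{quantitative concurrent game}~\cite{AAB18}, or \emph{game}, is a tuple $\G=\langle \Omega,V,\{\Act_\alpha\}_{\alpha\in\Omega},v_0,\delta,\cost,F\rangle$. The sets $\Omega$ of players, $V$ of states and $\Act_\alpha$ of actions are finite, $v_0$ is the initial state, and $\delta:V\times\prod_\alpha\Act_\alpha\to V$ is the transition function. Each transition carries a cost vector in $\NN^\Omega$, and Player $\alpha$ has a target set $F_\alpha\subseteq V$. In an infinite outcome, Player $\alpha$ pays the sum of its costs up to the first visit to $F_\alpha$, and pays $\infty$ if there is no such visit. Games are deterministic unless we say otherwise.

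A \emph{history} is a finite sequence of consecutive transitions from $v_0$. In particular, it records the actions. A \emph{strategy} maps histories to distributions over actions, and the players randomize independently. A strategy has \emph{finite memory} if it is computed by a deterministic finite automaton that reads the history and outputs a distribution. A \emph{profile} $P$ consists of one strategy per player. A history is \emph{reached} if it has positive probability under $P$.

We write $\cost_\alpha(P\mid h)$ for the expected cost that Player $\alpha$ still has to pay when $P$ is followed after $h$, and $\cost_\alpha(P)$ when $h$ is empty. The profile is \emph{proper} if $\cost_\alpha(P)<\infty$ for all $\alpha$. The remaining costs are then finite at all reached histories.

\paragraph{Approximate equilibria}
Let $P[\alpha\gets\sigma]$ be the profile $P$ with the strategy of Player $\alpha$ replaced by $\sigma$.

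\begin{definition}
A profile $P$ is \emph{$\eps$-stable at $h$} if
\[
\cost_\alpha(P\mid h)\le \cost_\alpha(P[\alpha\gets\sigma]\mid h)+\eps
\]
for every player $\alpha$ and strategy $\sigma$. It is a \emph{Nash equilibrium (NE)} if it is $0$-stable at the empty history. It is \emph{$\eps$-consistent} if it is $\eps$-stable at every reached history. It is a \emph{subgame-perfect $\eps$-equilibrium ($\eps$-SPE)} if it is $\eps$-stable at every history. An \emph{SPE} is a $0$-SPE.
\end{definition}

Every $\eps$-SPE is $\eps$-consistent. So is every proper NE, because a gain at a reached history yields a gain at the start.

\paragraph{Examples}
A one-shot game with costs in $\NN\cup\{\infty\}$ is a special case of the model: each action vector leads to an absorbing state that is a target for exactly the players whose cost is finite.
\begin{enumerate}
\item {[Randomization helps]} In the XOR game of~\cite{AAB18}, two players choose a bit each. One of them pays $1$ if the bits agree, and the other pays $1$ if they differ. There is no pure NE, but uniform choices form an SPE.

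\item\label{xmp:ring} {[No approximate equilibrium]} Five players sit in a ring, and each plays \emph{cautious} or \emph{bold}. A cautious player pays $2$. A bold player pays $0$ if the next player is cautious, and $\infty$ otherwise. Suppose that a profile is $\eps$-stable at the start, with $\eps<2$. If the next player is bold with positive probability, a player must be cautious surely. If the next player is cautious surely, a player must be bold with positive probability. These two cases cannot alternate around an odd ring, so no such profile exists.
\end{enumerate}

\paragraph{Problem formulation}
Fix $\eps>0$. We study the following questions.
\begin{enumerate}[label={P\arabic*}]
\item \emph{Approximate existence}: Is there an algorithm that answers ``yes'' when a game has an SPE, and ``no'' when it has no $\eps$-SPE?
\item \emph{Approximate threshold}: Is there an algorithm that, given also a bound $\kappa$, answers ``yes'' when some SPE has all costs at most $\kappa$, and ``no'' when no $\eps$-SPE has all costs at most $\kappa+\eps$?
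\item \emph{Finite-state controllers}: Does a game with an SPE have a finite-memory $\eps$-SPE?
\item \emph{Price of stability}: How expensive can the cheapest proper equilibrium be?
\end{enumerate}
An algorithm \emph{separates} two classes of inputs if it answers ``yes'' on the first and ``no'' on the second. On other inputs it need not even terminate.

\paragraph{Representation of games}
Our games have a bounded number of players and actions, and are given by explicit tables. We describe them with rational costs, drawn from one fixed finite set, and analyze them for one fixed tolerance $\eps_0$. This loses nothing. Given $\eps$, multiply all costs by an integer $\Lambda\ge\eps/\eps_0$ that clears the denominators. Exact equilibria are unchanged, and an $\eps$-consistent profile of the scaled game is $\eps_0$-consistent in the original one. We refer to this step as \emph{scaling}. The constants are
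\[
N=100,\qquad \eta=10^{-3},\qquad \theta=10^{-8},\qquad \eps_0=10^{-12}.
\]
We write $x=y\pm\eta$ for $|x-y|\le\eta$.

\section{Characterization of Equilibria in Inspected Games}
\label{sec:inspected}

In this section we introduce the class of games used in our reductions, and describe their equilibria by local conditions.

\subsection{Inspected Games}

An \emph{inspected game} is played by an \emph{inspector}, Player $0$, and by at least one \emph{worker}. Cost vectors list the workers only, and $e_i$ is the unit vector of worker $i$. There are three absorbing states with zero costs. The state $\goal$ is a target for everyone, $\caught$ is a target for the inspector only, and $\sink$ is a target for nobody. Every other state has one of two forms.

\begin{itemize}
\item A \emph{choice state} has a list of \emph{options} $(\vec c,v)$. If all players, including the inspector, name the same option, then the workers pay $\vec c$ and the game moves to $v$.

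\item A \emph{mixing state} designates one or two workers as \emph{movers}. Each mover has two or three \emph{moves} and a rational \emph{nominal distribution} $\bar p$ on them, with all probabilities at least $\theta$. If the movers play moves and everyone else plays \emph{pass}, then the game proceeds, at no cost to the workers, to a state determined by the moves.

Instead of passing, the inspector may \emph{challenge} one move $\mu$ of one mover. If the workers act as above, the game then moves to $\caught$. The inspector pays $1/\bar p(\mu)$ if $\mu$ was played, and $0$ otherwise.
\end{itemize}
All other action vectors lead to $\sink$. In particular, each player has an action \emph{veto} that forces this. Apart from challenges, the inspector pays $1$ upon entering $\goal$, and nothing else.

We write $\Loop(\vec c,v)$ for a choice state $u$ with the options $(\vec c,u)$ and $(\vec 0,v)$.

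\subsection{Local Conditions}

For a given profile $P$, let $X(h)$ be the vector of the workers' remaining costs $\cost_i(P\mid h)$. At a mixing state, the \emph{value} of a move is the remaining cost of its mover if it plays this move and follows $P$ afterwards.

\begin{lemma}
\label{lem:local}
Let $P$ be a proper $\eps_0$-consistent profile of an inspected game, and let $h$ be reached.
\begin{enumerate}
\item If $h$ ends in a choice state, then a single option is taken with probability $1$. In particular, a loop is left after a definite finite number of rounds.
\item If $h$ ends in a mixing state, then the movers play moves and all others pass. The probability $p(\mu)$ of each move satisfies $p(\mu)=\bar p(\mu)\pm\eps_0$ and $p(\mu)\ge\bar p(\mu)/2$.
\item If $h$ ends in a mixing state, then the values of the moves of a mover $i$ are within $\eta$ of each other, and within $\eta$ of $X_i(h)$.
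\end{enumerate}
\end{lemma}
\begin{proof}
Since $P$ is proper, the game reaches $\goal$ almost surely after $h$. At a choice state, the independent choices of the players must therefore agree almost surely, so they are deterministic. For the same reason a loop cannot be repeated forever.

At a mixing state, no action vector that leads to $\sink$ or $\caught$ has positive probability, and the inspector's remaining cost is $1$. Challenging $\mu$ would cost $p(\mu)/\bar p(\mu)$. Hence $p(\mu)\ge(1-\eps_0)\bar p(\mu)$. Summing this bound over the other moves of the same mover gives $p(\mu)\le\bar p(\mu)+\eps_0$.

Finally, let $Y_\mu$ be the values of the moves of $i$, and let $Y$ be their minimum. We have $X_i(h)=\sum_\mu p(\mu)Y_\mu\le Y+\eps_0$. Thus $Y_\mu-Y\le\eps_0/p(\mu)\le 2\eps_0/\theta\le\eta$ for all $\mu$. The last claim holds because $X_i(h)$ is an average of the $Y_\mu$.
\end{proof}

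For the converse, a \emph{plan} is a tree of histories that selects one option at each choice state and includes all combinations of moves at each mixing state. Its leaves end in $\goal$. The \emph{profile of the plan} follows the selected options and the nominal distributions inside the tree, with no challenges. Outside the tree, everyone vetoes. A finite plan is \emph{balanced} if, under this profile, all moves of each mover have the same value at each mixing state of the tree.

\begin{lemma}
\label{lem:plan}
The profile of a finite balanced plan is a proper finite-memory SPE.
\end{lemma}
\begin{proof}
Outside the tree, no single player affects the outcome. Inside it, a worker who leaves the tree with positive probability causes a move to $\sink$, and pays $\infty$. By backward induction, all strategies of a worker that stay in the tree have the same cost. The inspector pays $1$ by following the plan, $1$ in expectation by challenging, and $\infty$ by doing anything else. As memory, it suffices to store the current node of the tree, or the fact that the tree was left.
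\end{proof}

\section{Computing with Approximate Equilibria}
\label{sec:computing}

In this section there are four workers, $1,2,3,4$. We first construct the ruler, and then use it to simulate counter machines.

\subsection{The Ruler}
\label{subsec:ruler}

A \emph{type} is a tuple $\tau=(a,b,o;B,C)$, where $a,b,o$ are distinct workers, $B\in\{N,3N,5N\}$, and $C$ is an integer with $1\le C\le 5N^2$. Its \emph{weight} is
\[
w_\tau=3e_a+Be_b+Ce_o .
\]
Let $(\gamma_{00},\gamma_{01},\gamma_{10},\gamma_{11})=(1,5,3,3)$. For $r,c\in\{0,1\}$, the \emph{child} $\tau_{rc}$ of $\tau$ is
\[
\tau_{rc}=(o,a,b;\ \gamma_{rc}N,\ BN-1+c).
\]
It is again a type, in which the same three workers have rotated their roles. Let $D=2(CN-3)$, and note that $0<D\le 10^7$. For each of the finitely many types we have the following states.

\begin{itemize}
\item $R_\tau$ is a choice state with the options $(w_\tau,\goal)$ and $(\vec 0,A_\tau)$.

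\item $A_\tau$ is a mixing state with mover $a$. The move \emph{stop} has nominal probability $1-\theta$, and leads to a choice state with the single option $(Nw_\tau,\Loop(Nw_\tau,\goal))$. The move \emph{recurse} has nominal probability $\theta$, and leads to $S_\tau$.

\item $S_\tau$ is a mixing state in which $a$ picks a row $r$ and $b$ picks a column $c$. Both nominal distributions are uniform. The pair $(0,0)$ leads to $\Loop(e_b+De_o,R_{\tau_{00}})$, and every other pair $(r,c)$ leads to $R_{\tau_{rc}}$.
\end{itemize}

Suppose that the loop in cell $(0,0)$ is taken $z$ times, and that each child costs $\ell_{rc}$ times its weight. In the coordinates $(a,b,o)$, the costs at $S_\tau$ are then
\begin{equation}
\label{eq:matrix}
\begin{array}{c|cc}
 & c=0 & c=1\\ \hline
r=0 & \ell_{00}\,(N,\,BN-1,\,3)+z\,(0,1,D) & \ell_{01}\,(5N,\,BN,\,3)\\[2pt]
r=1 & \ell_{10}\,(3N,\,BN-1,\,3) & \ell_{11}\,(3N,\,BN,\,3)
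\end{array}
\end{equation}

Intuitively, the indifference of $a$ forces all four multipliers to equal one number $s$, and forces the coin of $b$ to be fair up to an error of order $1/s$. The probability $p$ of row $0$ is known only roughly. However, it affects the cost of $o$ only through the product $pz$, and this product is fixed by the indifference of $b$. The state $A_\tau$ then shrinks the remaining error.

\begin{lemma}
\label{lem:ruler-exists}
For every type $\tau$ and every $n\ge0$ there is a finite balanced plan from $R_\tau$ with cost vector $N^nw_\tau$. It starts with the first option iff $n=0$.
\end{lemma}
\begin{proof}
For $n=0$, take the first option. To pass from $n$ to $n+1$, let $s=N^n$ and take the second option. After \emph{stop}, pay $Nw_\tau$ exactly $s$ times. At $S_\tau$, set $z=2s$, and use the plans of cost $sw_{\tau_{rc}}$ for the children.

By~\eqref{eq:matrix}, both rows have value $3Ns$ for $a$. For $b$, the columns have values $z/2+s(BN-1)=sBN$ and $sBN$. Worker $o$ pays $3s+Dz/4=sCN$. Hence $S_\tau$ is balanced and has cost vector $Nsw_\tau$, which is also the cost vector after \emph{stop}.
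\end{proof}

Now fix a proper $\eps_0$-consistent profile of any inspected game that contains these states. Let $h$ be a reached history that ends in $R_\tau$. Its \emph{level} $\ell(h)$ is $1$ if the first option is taken. Otherwise $\ell(h)=Ns$, where $s\ge1$ is the number of times that $Nw_\tau$ is paid after \emph{stop}. This is well defined by Lemma~\ref{lem:local}.

\begin{theorem}
\label{thm:ruler}
The level $\ell(h)$ is a power of $N$, and $\|X(h)-\ell(h)w_\tau\|_\infty\le\eta$.
\end{theorem}
\begin{proof}
If $\ell(h)=1$, then $X(h)=w_\tau$. Otherwise, let $\vartheta\le2\theta$ be the actual probability of \emph{recurse}, and let $Z$ be the remaining cost vector at $S_\tau$. Then
\begin{equation}
\label{eq:anchor}
X(h)=(1-\vartheta)\,\ell(h)w_\tau+\vartheta Z .
\end{equation}
In both cases, and for all types, we obtain the coordinatewise bound
\begin{equation}
\label{eq:apriori}
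X(h)\ge \tfrac12\,\ell(h)w_\tau .
\end{equation}

We proceed by induction on the level, for all types at once. Let $\ell(h)=Ns$. At $S_\tau$, let $p$ be the probability of row $0$, let $q$ be that of column $0$, and let $z$ be the number of rounds of the loop. The four histories that enter the states $R_{\tau_{rc}}$ are reached. Denote their levels by $\ell_{rc}$ and their remaining cost vectors by $X^{rc}$.

\smallskip
\emph{The children have smaller levels.}
Lemma~\ref{lem:local} at $A_\tau$ gives $Z_a=3Ns\pm\eta$. Since $a$ pays nothing on the loop, the same lemma at $S_\tau$ gives
\begin{equation}
\label{eq:rows}
qX^{r0}_a+(1-q)X^{r1}_a=3Ns\pm2\eta\qquad(r=0,1).
\end{equation}
Both $q$ and $1-q$ are at least $1/4$, and $X^{rc}_a\ge N\ell_{rc}/2$ by~\eqref{eq:apriori}. Thus $N\ell_{rc}/8\le4Ns$, so $\ell_{rc}\le32s<Ns$. By induction, each $\ell_{rc}$ is a power of $N$, and the actual costs at $S_\tau$ agree with~\eqref{eq:matrix} up to $\eta$ in every coordinate. Substituting in~\eqref{eq:rows} and dividing by $N$, we get
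\begin{align}
q\ell_{00}+5(1-q)\ell_{01}&=3s\pm\eta,\label{eq:row0}\\
3q\ell_{10}+3(1-q)\ell_{11}&=3s\pm\eta.\label{eq:row1}
\end{align}

\smallskip
\emph{The children have equal levels.}
Let $m=\max_{r,c}\ell_{rc}$. Subtracting~\eqref{eq:row1} from~\eqref{eq:row0} and using $q=\frac12\pm\eps_0$ yields
\[
|\ell_{00}+5\ell_{01}-3\ell_{10}-3\ell_{11}|\le4\eta+24\eps_0m<m/2 .
\]
No non-empty proper subsum of $1+5-3-3$ vanishes. So if some level were smaller than $m$, the terms of level $m$ would add up to a non-zero multiple of $m$. The other levels are at most $m/N$, so the left-hand side would be at least $m-12m/N>m/2$. Hence all four levels equal $m$. By~\eqref{eq:row1}, the integers $m$ and $s$ are equal, and $\ell(h)=Nm$ is a power of $N$. Now~\eqref{eq:row0} becomes
\begin{equation}
\label{eq:fair}
s\,\bigl|q-\tfrac12\bigr|\le\eta/4 .
\end{equation}

\smallskip
\emph{The error does not grow.}
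For $b$, column $0$ has value $pz+s(BN-1)\pm\eta$, and column $1$ has value $sBN\pm\eta$. By Lemma~\ref{lem:local},
\[
pz=s\pm3\eta\qquad\text{and}\qquad Z_b=sBN\pm2\eta .
\]
Together with~\eqref{eq:fair}, this gives $|pqz-s/2|\le q|pz-s|+s|q-\frac12|\le4\eta$. Worker $o$ pays $Z_o=3s+Dpqz\pm\eta$, and $3s+Ds/2=sCN$. Hence $|Z_o-sCN|\le(4D+1)\eta$. The fourth worker pays nothing after $h$. Altogether $\|Z-Nsw_\tau\|_\infty\le5\cdot10^7\eta$, and~\eqref{eq:anchor} gives
\[
\|X(h)-\ell(h)w_\tau\|_\infty\le2\theta\cdot5\cdot10^7\eta=\eta .\qedhere
\]
\end{proof}

\subsection{Simulating Counter Machines}
\label{subsec:machine}

A \emph{machine} $\M$ has two counters and finitely many states, two of which, $\acc$ and $\rej$, are \emph{final}. Each non-final state $q$ tests a counter $i(q)\in\{1,2\}$. For each result $t\in\{\zero,\pos\}$ it has an instruction $(d,q')$, which adds $d\in\{-1,0,1\}$ to the \emph{other} counter and moves to $q'$. We require that $i(q')\ne i(q)$ when $q'$ is not final, and that the initial state $q_1$ is non-final and tests counter $2$.

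A \emph{run} starts in $q_1$ with \emph{arbitrary} counter values $(n_1,n_2)\in\NN^2$, and continues until it meets a final state, or forever. We require that no run decrements a counter that is zero. Every deterministic two-counter machine with guarded decrements can be put in this form, by splitting instructions and inserting idle steps.

We construct an inspected game $\G_\M$ in which the value $n$ of counter $i$ is represented by a remaining cost of $N^{n+2}$ for worker $i$. For $i\in\{1,2\}$, let $R[i,C]$ be the state $R_\tau$ with $\tau=(3,4,i;N,C)$. Worker $3-i$ pays nothing from this state on. Let $R^{\zero}[i]$ and $R^{\pos}[i]$ be copies of $R[i,N^2]$ that keep only the first and only the second option, respectively. Theorem~\ref{thm:ruler} applies to these copies with the same proof.

Add to $\M$ an idle state $q_0$ that tests counter $1$ and has the instruction $(0,q_1)$ for both results. The game starts in $[q_0]$ and has the following states.
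\begin{itemize}
\item $[\acc]=\Loop(e_1,\Loop(e_2,\goal))$ and $[\rej]=\sink$.
\item For non-final $q$, the choice state $[q]$ has the options $(\vec0,[q,\zero])$ and $(\vec0,[q,\pos])$.
\item Let $i=i(q)$ and $j=3-i$, and let $(d,q')$ be the instruction of $q$ for $t$. Then $[q,t]$ is a mixing state with mover $i$ and three moves:
\[
\begin{array}{l|c|l}
\text{move}&\text{nominal probability}&\text{successor}\\ \hline
\textit{go}&1/(2N)&[q']\\
\textit{shift}&1/2&\Loop(e_i,R[j,C_d])\\
\textit{test}&(N-1)/(2N)&R^t[i]
\end{array}
\]
Here $C_d=2N^2-N^{d+1}$, so $N^2\le C_d\le2N^2$.
\end{itemize}

\begin{lemma}
\label{lem:complete}
If some run of $\M$ does not reject, then $\G_\M$ has a proper SPE. If some run accepts, then $\G_\M$ has a proper finite-memory SPE.
\end{lemma}
\begin{proof}
Prefix the run with the idle step. We build a plan whose \emph{go} moves follow the run. In a configuration $(q,n_1,n_2)$, select the true result of the test. After \emph{test}, use the plan of Lemma~\ref{lem:ruler-exists} with exponent $n_i$. After \emph{shift}, take the loop $N^{n_i+2}$ times, and then use the plan with exponent $n_j$. At $[\acc]$, take the two loops $N^{n_1+2}$ and $N^{n_2+2}$ times.

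Label each configuration with the costs $(N^{n_1+2},N^{n_2+2})$ for workers $1$ and $2$. With respect to these labels, all three moves have value $N^{n_i+2}$ for the mover. The labels of worker $j$ average correctly, since
\[
\frac1{2N}N^{n_j+d+2}+\frac12C_dN^{n_j}=N^{n_j+2}.
\]
If the run accepts, the plan is therefore finite and balanced, and Lemma~\ref{lem:plan} applies.

Suppose that the run is infinite. The plan then consists of one infinite branch, with finite balanced plans attached to it. Let $h_k$ be the history after $k$ \emph{go} moves. We check stability at $h_0$; the argument is the same everywhere on the branch, and other histories are covered by the proof of Lemma~\ref{lem:plan}.

Let worker $i\in\{1,2\}$ use any strategy that stays in the plan. Let $\pi_k$ be the probability of reaching $h_k$, and let $x_k$ be the label of $i$ there. Let $u_k\ge(k-1)/2$ count the steps, among the first $k$, whose mover is not $i$. Counter $i$ changes only in these steps, so
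\[
\pi_k\le(2N)^{-u_k}\qquad\text{and}\qquad x_k\le N^{u_k}x_0 .
\]
Thus $\goal$ is reached almost surely, and $\pi_kx_k\to0$. By backward induction, the expected cost that $i$ pays outside the subtree of $h_k$ is $x_0-\pi_kx_k$. So every such strategy costs exactly $x_0$, while leaving the plan costs $\infty$.

Workers $3$ and $4$ move only inside the attached rulers, where they are indifferent. In each of these rulers their expected cost is at most that of the worker in role $o$, who is $1$ or $2$. Hence their total costs are finite. The inspector cannot gain, as before.
\end{proof}

Say that a number \emph{encodes} $n\in\NN$ if it equals $N^{n+2}\pm2\eta$.

\begin{lemma}
\label{lem:sound}
Let $P$ be a proper $\eps_0$-consistent profile of $\G_\M$. Then $\M$ has a non-rejecting run, from some $(n_1,n_2)$, such that $\cost_1(P)$ encodes $n_1$. Moreover, the counters of every non-final configuration of this run are encoded by $X_1(h)$ and $X_2(h)$ at some reached history $h$.
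\end{lemma}
\begin{proof}
Let $h_0$ be the empty history. As long as $h_k$ ends in $[q]$ with $q$ non-final, let $h_{k+1}$ extend it by the option $[q,t]$ that $P$ selects and by the move \emph{go}. All these histories are reached, so none of them ends in $[\rej]$.

Consider such a step, with mover $i$. By Theorem~\ref{thm:ruler}, the value of \emph{test} is $N^{n+2}\pm\eta$ for some $n$, and $n=0$ iff $t=\zero$. By Lemma~\ref{lem:local}, both $X_i(h_k)$ and $X_i(h_{k+1})$ encode $n$. Since the movers alternate, every $h_k$ with $k\ge1$ and a non-final state encodes values for both counters. We have seen that the result $t$ is correct and that the tested counter is preserved. Also, $\cost_1(P)$ encodes the same number as $X_1(h_1)$.

It remains to check the update of the other counter $j$, when $k\ge1$ and the state of $h_{k+1}$ is not final. Let $X_j(h_k)$ encode $n$, let $X_j(h_{k+1})$ encode $n'$, and let $N^l$ be the level of the ruler entered after \emph{shift}. Let $\pi$ and $\rho$ be the actual probabilities of \emph{go} and \emph{shift}. Worker $j$ pays nothing after \emph{test} and nothing on the loop, so
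\[
N^{n+2}=\pi N^{n'+2}+\rho\,C_dN^l\pm5\eta .
\]
We have $\pi\ge1/(4N)$, $\rho\ge1/4$ and $C_d\ge N^2$. It follows that $n'\le n+1$ and $l\le n$. Replacing $\pi$ and $\rho$ by their nominal values therefore changes the right-hand side by at most $2\eps_0N^{n+3}$, and so
\[
\bigl|2N^{n+2}-N^{n'+1}-C_dN^l\bigr|\le10\eta+4\eps_0N^{n+3}<N^n/2 .
\]
If $l<n$, the left-hand side is at least $N^{n+2}-2N^{n+1}$, which is impossible. Hence $l=n$, and the inequality reads $|N^{n+d+1}-N^{n'+1}|<N^n/2$. As $n+d+1\ge n$, the two powers coincide, and $n'=n+d$.

Thus $h_1,h_2,\ldots$ follow the run of $\M$ from the values encoded at $h_1$.
\end{proof}

\section{Hardness Results}
\label{sec:hardness}

In this section we answer P1, P2 and P3 in the negative. Table~\ref{tab:results} puts the results on P2 in context.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Games & Strategies & Threshold problem\\ \hline
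Deterministic, fixed players, unary costs & pure & polynomial~\cite{AAB18}\\ \hline
Chance moves, stopping & randomized & decidable (Prop.~\ref{prop:stopping})\\ \hline
Deterministic, five players & randomized & undecidable (Thm.~\ref{thm:main})\\ \hline
Chance moves, two players & randomized & undecidable (Thm.~\ref{thm:chance})\\ \hline
\end{tabular}
\caption{The first row concerns exact NE, and the others concern the approximate problem P2. Undecidability holds for fixed $\eps$ and bounded transition costs.}
\label{tab:results}
\end{table}

We use Minsky's theorem~\cite{Min67} that a two-counter machine can simulate any register machine, and hence any Turing machine. It keeps the registers as the exponents of fixed primes in its first counter. It only multiplies by, divides by, and tests divisibility by these primes, so any further factor is carried along unchanged.

Given a Turing machine $T$, we can therefore construct a machine $\M_T$ that behaves as follows from $(n_1,n_2)$. It clears the second counter, and rejects if $n_1=0$. Otherwise it clears all registers except the exponent $\nu$ of $2$ in $n_1$, and runs $T$ on the empty tape for $\nu$ steps. It accepts if $T$ has halted, and rejects otherwise. If $T$ does not halt, then all runs of $\M_T$ reject. If $T$ halts after $k$ steps, then some run accepts, and every non-rejecting run has $n_1\ge2^k$.

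\subsection{Deterministic Games}

The game $\G_\M$ always has an improper equilibrium, in which everyone vetoes. We first remove this equilibrium, and at the same time bound the cost of the proper ones.

\begin{lemma}
\label{lem:root}
From $\M$ one can construct a five-player game $\HH_\M$ with the following properties.
\begin{enumerate}
\item If $\G_\M$ has a proper SPE, then $\HH_\M$ has an SPE in which all costs are at most $2$. Finite memory is preserved.
\item Every NE and every $\eps_0$-consistent profile of $\HH_\M$ enters $\G_\M$ with positive probability, and continues there as a proper $\eps_0$-consistent profile.
\end{enumerate}
\end{lemma}
\begin{proof}
We put two states $u_0$ and $u_1$ in front of $\G_\M$. The first forces all costs to be finite. The second forces $\G_\M$ to be entered, but allows the probability of entering to be arbitrarily small.

At the initial state $u_0$, the five players play the ring game of Example~\ref{xmp:ring} with one more action, \emph{enter}. Any further actions count as cautious. If everyone enters, the game moves to $u_1$ at no cost. Otherwise it ends at once. A player who entered then pays $\infty$, a cautious player pays $2$, and a bold player pays $0$ if the next player is cautious and $\infty$ otherwise.

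At $u_1$, the inspector plays \emph{start} or \emph{quit}, worker $1$ passes or \emph{objects}, and the other workers pass. If worker $1$ passes, then \emph{start} leads to $[q_0]$ at no cost, and \emph{quit} leads to $\goal$ at cost $1$ for everyone. The pair (\emph{quit}, \emph{object}) ends the game with cost $0$ for worker $1$ and $\infty$ for the others. Everything else leads to $\sink$.

For the first claim, let everyone enter and let the workers pass. Let the inspector start with a rational probability $\pi>0$, after which the given SPE is played. Choose $\pi$ so small that all costs are at most $2$. At $u_0$, a deviation costs $2$ or $\infty$. At $u_1$, the inspector pays $1$ with either of its two actions, and any other deviation leads to $\sink$ with positive probability. So this is an SPE.

For the second claim, let $P$ be an NE or an $\eps_0$-consistent profile. Each player can secure cost $2$ by being cautious. Hence $P$ is proper, and it is $\eps_0$-consistent in either case. By Example~\ref{xmp:ring}, some player enters with positive probability. Its cost is finite, so all the others enter surely, and $u_1$ is reached. There the workers pass, because $P$ is proper. If the inspector quit surely, worker $1$ would gain $1$ by objecting. Hence $[q_0]$ is reached, and the continuation inherits properness and $\eps_0$-consistency.
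\end{proof}

\begin{theorem}
\label{thm:main}
For every $\eps>0$ there is a constant $\kappa$ such that no algorithm separates the following two classes of deterministic five-player games with transition costs in $\{0,\ldots,\kappa\}$:
\begin{description}
\item[Yes:] the game has a finite-memory SPE in which every player has cost at most $\kappa$;
\item[No:] the game has no NE and no $\eps$-consistent profile, and in particular no $\eps$-SPE.
\end{description}
If finite memory is not required in the first class, separating the classes is $\Sigma^0_2$-hard.
\end{theorem}
\begin{proof}
We reduce from the halting problem. Given $T$, construct $\HH_{\M_T}$ and scale it. Its costs come from a finite set that does not depend on $T$, so the factor $\Lambda$ and a suitable $\kappa\ge2\Lambda$ depend only on $\eps$.

If $T$ halts, then $\M_T$ has an accepting run, and the game is in the first class by Lemmas~\ref{lem:complete} and~\ref{lem:root}. If $T$ does not halt, then all runs reject, and the game is in the second class by Lemmas~\ref{lem:root} and~\ref{lem:sound}.

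For the last statement, change $\M_T$ so that it runs $T$ on input $\nu$ with no time limit, and rejects if $T$ halts. This machine has a non-rejecting run iff $T$ diverges on some input, which is a $\Sigma^0_2$-complete property. The same lemmas apply.
\end{proof}

\begin{theorem}
\label{thm:memory}
For every $\eps>0$ there is a deterministic five-player game that has a proper SPE, but has no finite-memory $\eps$-consistent profile.
\end{theorem}
\begin{proof}
Let $\M$ increment its first counter forever, and consider $\HH_\M$ before scaling. It has a proper SPE by Lemmas~\ref{lem:complete} and~\ref{lem:root}. By Lemmas~\ref{lem:root} and~\ref{lem:sound}, $X_1(h)$ takes infinitely many values in every $\eps_0$-consistent profile. In a finite-memory profile, $X_1(h)$ is determined by the current state and the memory states, so it takes finitely many values.
\end{proof}

\subsection{Games with Chance Moves}

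We now allow the successor of a state and an action vector to be drawn from a rational distribution. Exact probabilities are then available without the ruler, and one worker suffices.

\begin{theorem}
\label{thm:chance}
For every $\eps>0$ there is a constant $\kappa$ such that no algorithm separates the following two classes of two-player games with chance moves and transition costs in $\{0,\ldots,\kappa\}$: those that have a finite-memory SPE with both costs at most $\kappa$, and those that have no proper $\eps$-consistent profile.
\end{theorem}
\begin{proof}
We extend inspected games by \emph{chance states}, in which everyone must pass and the successor is random. Lemmas~\ref{lem:local} and~\ref{lem:plan} remain valid, with the same proofs. The worker's remaining cost will be a positive integer, and the counters of $\M_T$ will be the exponents of $p_1=2$ and $p_2=3$ in this integer.

The game starts in $[q_1]$, and we set $[\acc]=\Loop(1,\goal)$ and $[\rej]=\sink$. Let $q$ be non-final, with $i=i(q)$ and $j=3-i$. At the choice state $[q]$, the players select a residue $r\in\{1,\ldots,p_i\}$ at no cost. It stands for the result $\pos$ if $r=p_i$, and for $\zero$ otherwise. Let $(d,q')$ be the corresponding instruction, and let $\lambda=5p_j^{\,d}$, so that $1<\lambda\le15$. A mixing state with two equally likely moves follows. After \emph{test}, the worker pays $r$ and enters $\Loop(p_i,\goal)$. After \emph{go}, a chance state leads to $[q']$ with probability $1/\lambda$, and to $\goal$ otherwise.

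Suppose that the run from $(n_1,n_2)$ accepts. Start with the label $2^{n_1}3^{n_2}$, and multiply it by $\lambda$ in each step. Select the residue of the current label, and let the worker pay exactly this label after \emph{test} and at $[\acc]$. This is a finite balanced plan, so there is a proper finite-memory SPE.

Conversely, consider a proper $\eps_0$-consistent profile, and let $h_k$ be the history that enters a state $[q]$ after $k$ \emph{go} moves. If $q$ is not final, the value $m_k$ of the next \emph{test} is a positive integer with the selected residue. By Lemma~\ref{lem:local}, both $X(h_k)$ and $X(h_{k+1})/\lambda$ equal $m_k\pm\eta$. If the next state is also non-final, it follows that $|m_{k+1}-\lambda m_k|\le16\eta<1$. Assume inductively that $m_0,\ldots,m_k$ represent a prefix of a run. The selected test result is then correct. Since runs never decrement a zero counter, $\lambda m_k$ is an integer, and thus $m_{k+1}=\lambda m_k$. So the histories $h_k$ follow a run, which cannot reject. Hence $T$ halts.

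Finally, put the state $u_1$ from the proof of Lemma~\ref{lem:root} in front of the game. As shown there, this makes both costs of the SPE at most $2$, while every proper $\eps_0$-consistent profile still enters the game. Scaling completes the reduction.
\end{proof}

A game is \emph{stopping} if, from every state and under every profile, all players reach their targets almost surely. For comparison, we record that P2 is decidable for such games. So the undecidability does not come from the notion of approximation alone. The argument is a routine discretization of continuation values, in the spirit of~\cite{APS90,BHT26}.

\begin{proposition}
\label{prop:stopping}
Problem P2 is decidable for stopping games with chance moves, with rational $\eps>0$ and $\kappa$ as part of the input.
\end{proposition}
\begin{proof}
By merging the players into one and solving the resulting Markov decision process, we compute a bound $L\ge1$ on the expected number of steps until all targets are visited. This also bounds all remaining costs. Let $\gamma=\eps/(2L)$.

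Let $P$ be an SPE with costs at most $\kappa$. Classify histories by their last state, by the set of players who have visited their targets, and by the remaining costs rounded down to multiples of $\gamma$. The number of classes is at most some computable $K$. Choose a representative for each class, with the empty history representing its own. Define a profile $P'$ whose memory is a representative $h$. It plays as $P$ does at $h$, extends $h$ by the transition taken, and passes to the representative of the result.

Each such replacement changes the remaining costs under $P$ by at most $\gamma$. Summing over the steps, with memory $h$ a player $\alpha$ pays at most $\cost_\alpha(P\mid h)+L\gamma$ under $P'$. Since no one-step deviation from $P$ is profitable, it pays at least $\cost_\alpha(P\mid h)-L\gamma$ under any deviation from $P'$. So $P'$ is an $\eps$-SPE with costs at most $\kappa+\eps$ and at most $K$ memory states.

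The algorithm answers ``yes'' iff such a profile exists. For each of the finitely many memory structures, the costs and the best-response costs are the unique solutions of finite systems of Bellman equations in the unknown action probabilities. The question is therefore a sentence of the first-order theory of the reals, which is decidable~\cite{Tar51}.
\end{proof}

\section{Price of Stability}
\label{sec:pos}

The \emph{social optimum} $\SO(\G)$ is the least total cost of an outcome. For games with $0<\SO(\G)<\infty$, let
\[
\PoS_\eps(\G)=\frac{\inf\bigl\{\sum_\alpha\cost_\alpha(P): P\text{ is $\eps$-consistent}\bigr\}}{\SO(\G)} .
\]
This is a lower bound on the price of stability with respect to NE, SPE and $\eps$-SPE. For pure NE, a finite price of stability is at most exponential in the size $|\G|$ of the game~\cite{AAB18}. Randomization makes the price finite in more games, and the following answer to P4 shows how large it can be in those games.

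\begin{theorem}
\label{thm:pos}
For every $\eps>0$ and every computable $f:\NN\to\NN$, there is a deterministic five-player game $\G$ that has a proper finite-memory SPE and satisfies
\[
f(|\G|)<\PoS_\eps(\G)<\infty .
\]
Moreover, it is undecidable whether a deterministic five-player game has $\PoS_\eps(\G)<\infty$.
\end{theorem}
\begin{proof}
Given $T$, let $\G$ be $\G_{\M_T}$ scaled by $\Lambda$. Every outcome of finite total cost enters $\goal$, so $\SO(\G)\ge\Lambda$. The outcome that selects $\zero$ and \emph{test} at $[q_0]$ shows that $\SO(\G)\le\Lambda(N^2+N+4)\le2\Lambda N^2$.

If $T$ does not halt, then $\PoS_\eps(\G)=\infty$ by Lemma~\ref{lem:sound}. If $T$ halts after $k$ steps, then $\G$ has a proper finite-memory SPE by Lemma~\ref{lem:complete}, so $\PoS_\eps(\G)<\infty$. This proves the second statement.

In the halting case, Lemma~\ref{lem:sound} also shows that every proper $\eps$-consistent profile charges worker $1$ at least $\Lambda(N^{n_1+2}-1)$, for some $n_1\ge2^k$. Hence $\PoS_\eps(\G)\ge k$. If $\PoS_\eps(\G)\le f(|\G|)$ held for all halting $T$, we could decide halting by running $T$ for $f(|\G|)$ steps.
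\end{proof}

\section*{Related Work}

The model, and the questions of existence, thresholds and the price of stability, are taken from~\cite{AAB18}, whose results on pure equilibria overlap with~\cite{KLST12}.

The closest lower bounds are those of Ummels and Wojtczak, for stochastic games~\cite{UW11a} and for randomized equilibria of deterministic games~\cite{UW11b}, and that of Bouyer, Markey and Stan for three players~\cite{BMS14}. We borrow three ideas from this line of work: storing counters in continuation values, letting a player enforce probabilities through an outside option, and attaching a game without equilibria in order to pass from thresholds to existence. All of these results concern exact equilibria. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:chance} are the first to show that the existence of equilibria in finite games with observed actions is undecidable across a fixed additive gap. The new tool is the ruler of Section~\ref{subsec:ruler}. The encoding in Theorem~\ref{thm:chance}, by multipliers that depend on residues, goes back to Minsky~\cite{Min67} and Conway~\cite{Con72}.

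On the positive side, Bouyer, Markey and Stan~\cite{BMS16} regain existence and computability in terminal-reward games by making deviations imprecise. Brice, Henzinger and Thejaswini~\cite{BHT26} solve the approximate constrained existence problem for NE in stopping terminal-reward games in exponential time. Their tolerance is measured only at the start of the game, whereas ours, like those of~\cite{LS98,KNPS21}, is also measured later in the play. Our proofs need this: an inspector whose gain is weighted by the probability of a rare history cannot enforce anything there. We leave open whether approximation in quantitative concurrent games is decidable when the tolerance is measured only at the start, or when it is multiplicative.

\end{document}
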